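# DISTRIBUTED TRAINING IN ONE NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Delayed and temporally sparse updates let distant workers keep training while their gradients are in transit. *Distributed Training Across the World* (DTAW) shows that both updates converge on smooth non-convex problems, using a separate worker-by-worker drift lemma for each. We **reduce the effect of staleness to one line** of the ordinary SGD proof by measuring all workers and all samples in a single norm. The argument needs no auxiliary lemma beyond the quadratic upper bound for smooth functions. It covers both updates and their combination at every learning rate. It also lowers the constant of the staleness term from 4 to 1, and a two-worker example shows that 1 is best possible.

## 1 INTRODUCTION

Synchronous SGD waits for an averaged gradient after every step, which is costly when a message must cross an ocean. DTAW lets each worker step along its own gradient and exchange that gradient for the average later. The exchange happens after a delay $t$ (*delayed update*) or once every $p$ steps (*temporally sparse update*). Its main guarantee, Theorem A.2, is that the mean $\bar w_n$ of the $J$ workers satisfies

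$$\frac1N\sum_{n=0}^{N-1}\mathbb E|\nabla f(\bar w_n)|^2\le \frac{2}{\gamma N}\big(f(w_0)-f^*\big)+4\gamma^2t^2G^2L^2+\frac{L}{J}\gamma\sigma^2. \tag{1}$$

Here $\gamma$ is the learning rate and $L$ the smoothness constant, while $G^2$ and $\sigma^2$ bound the second moment and variance of the stochastic gradients. Theorem A.4 of DTAW is the same bound for the sparse update, with $p$ in place of $t$.

The existing proof first bounds the squared distance from *each* worker to the mean. To do so it splits a squared sum three times: into two parts, over iterations, and over workers. The theorem then uses only the average of these distances.

In this work, we **never isolate a worker**. We regard the $J$ workers as one vector in a space where averaging is an orthogonal projection. Each gradient that has not yet been exchanged then moves this vector at most $\gamma G$ away from its mean, and the triangle inequality adds up these contributions. Our results are as follows.

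- We prove both theorems of DTAW, and a bound for the combined update, with two displayed estimates (Appendix A.2.1).
- We obtain a stronger bound under the same assumptions. For a delay of 20 steps, the factor $4t^2=1600$ becomes $(t-1)^2=361$.
- We show that the new constant cannot be lowered (Appendix A.2.2). The convergence proof does not depend on this part.

## 2 RELATED WORK

**Local SGD** is the closest line of work. Yu et al. (2019, Lemma 1 and Theorem 1) prove Eq. 1 for periodic averaging with $\gamma\le1/L$, and DTAW adapts their proof. We keep their descent step. It combines the SGD analysis of Ghadimi & Lan (2013) with the study of an averaged or virtual iterate (Mania et al., 2017; Stich, 2019). Stich (2019, Lemma 3.3), working in the strongly convex case, already bounds the average drift by using that a variance is at most a second moment. Our projection inequality is that same fact. Stacking the workers and treating averaging as a linear map is also established practice (Wang & Joshi, 2018; Koloskova et al., 2020).

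**Delayed averaging** was developed further by Zhu et al. (2021), who prove a rate for a scheme close to the combined update. Maziane et al. (2026) add coordinate sparsification for workers with identical data. Stich & Karimireddy (2019) analyze delayed gradients and local steps without a gradient bound, for learning rates that shrink with the delay.

**Biased and inconsistent SGD** provides general frameworks. Ajalloeian & Stich (2020) give a descent inequality of the same form as our Eq. 7. Their bias is a function of the current point, and they note that delayed gradients fall outside this assumption. Elastic consistency (Nadiradze et al., 2020) allows delays, but takes a worker-by-worker drift bound as input and has larger leading constants than Eq. 1. Both papers give lower bounds by choosing the oracle's error. In our example the gradients are exact and the algorithm produces the error itself.

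## 3 APPROACH

In synchronous SGD, the expected direction of a step is the gradient at the shared weights. With stale synchronization, the mean weights still follow the averaged gradient, but each worker evaluates its gradient at a slightly different point. The only new task is to bound the resulting bias. We use a *common form* for the updates and a *common norm* for the workers.

Our notation is:

- $w_{n,j}$, $g_{n,j}$: the weights and the stochastic gradient of worker $j$ at iteration $n$.
- $w_n$, $g_n$: the corresponding $J$-tuples.
- $\bar X=\frac1J\sum_jX_j$: the mean of a tuple $X$. A single vector is identified with the tuple of its $J$ copies.
- $|\cdot|$: the Euclidean norm.
- $x_+=\max(x,0)$.

### 3.1 DELAYED AND TEMPORALLY SPARSE UPDATE

Let $k_n$ count the gradients that have been exchanged for their averages by iteration $n$. Every vanilla SGD rule in DTAW has the form

$$w_{n,j}=w_{n-1,j}-\gamma\underbrace{g_{n-1,j}}_{\text{local step}}-\gamma\underbrace{\sum_{i=k_{n-1}}^{k_n-1}(\bar g_i-g_{i,j})}_{\text{exchange}}. \tag{2}$$

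The rules differ only in the schedule $k_n$, as listed in Tab. 1.

| Update | Indices exchanged at iteration $n$ | $k_n$ | Bound on $n-k_n$ |
|---|---|---|---|
| Delayed (DTAW, Eq. 15) | $n-t$ | $(n-t+1)_+$ | $t-1$ |
| Sparse (DTAW, Eq. 9) | $n-p,\dots,n-1$, if $p$ divides $n$ | $p\lfloor n/p\rfloor$ | $p-1$ |
| Combined (DTAW, Eq. 12) | $n-t-p,\dots,n-t-1$, if $p$ divides $n$ | $(p\lfloor n/p\rfloor-t)_+$ | $t+p-1$ |

Table 1: The three schedules, for integers $t,p\ge1$. Negative indices are skipped.

### 3.2 ONE NORM FOR ALL WORKERS

For a tuple $X$ of square-integrable random vectors, define

$$\|X\|=\Big(\frac1J\sum_{j=1}^J\mathbb E|X_j|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so it obeys the triangle inequality. For a single random vector, $\|a\|^2=\mathbb E|a|^2$. Since the deviations $X_j-\bar X$ sum to zero, we have $\|X\|^2=\|\bar X\|^2+\|X-\bar X\|^2$. Hence

$$\|\bar X\|\le\|X\|\qquad\text{and}\qquad\|X-\bar X\|\le\|X\|. \tag{3}$$

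The first inequality bounds the bias by the spread of the workers. The second bounds the contribution of each unexchanged gradient to that spread.

## 4 COMPARISON

Tab. 2 compares our proof with the two earlier proofs of Eq. 1.

| | Yu et al. (2019) | DTAW | This work |
|---|---|---|---|
| Updates covered | sparse | delayed, sparse | any schedule with bounded $n-k_n$ |
| Worker-by-worker drift lemmas | 1 | 2 | 0 |
| Bias estimate | lemma, then a second chain | lemma, then a second chain | one line (Eq. 8) |
| Learning rates treated | $\gamma\le1/L$ | $\gamma\le1/L$ | all $\gamma>0$ |
| Staleness constant | 4 | 4 | 1 (optimal) |

Table 2: Structure and strength of the three proofs.

The individual tools are standard, and the descent step is the classical one. The saving is in the treatment of staleness. We estimate the norm of the bias before squaring it, so no squared sum has to be split and no schedule needs its own argument.

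## 5 CONCLUSION

In a norm that averages over workers and samples together, the convergence of delayed and temporally sparse updates follows from the ordinary SGD computation and one further line. That line also gives the optimal staleness constant. Like the theorems of DTAW, our result concerns updates without momentum.

## REFERENCES

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

DTAW. *Distributed Training Across the World*. Manuscript.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. arXiv:2003.10422, 2020.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.

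Y. Maziane, A. Mahran, A. Maranjyan, and P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

G. Nadiradze, I. Markov, B. Chatterjee, V. Kungurtsev, and D. Alistarh. Elastic consistency: A general consistency model for distributed stochastic gradient descent. arXiv:2001.05918, 2020.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

J. Wang and G. Joshi. Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms. arXiv:1808.07576, 2018.

H. Yu, S. Yang, and S. Zhu. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. *AAAI*, 2019.

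L. Zhu, H. Lin, Y. Lu, Y. Lin, and S. Han. Delayed gradient averaging: Tolerate the communication latency in federated learning. *NeurIPS*, 2021.

# A APPENDIX

## A.1 CONNECTION TO THE ORIGINAL STATEMENTS

The theorems of DTAW write $\overline{\nabla w_{(n)}}$ for the output $\frac1J\sum_jw_{(n,j)}$, which is our $\bar w_n$. They write $d$ for the period $p$. We take the sparse update from Eq. 9 of DTAW, because its restatement in Eq. 16 shifts the summation index twice. The proofs in DTAW use independent, unbiased samples, and we state this explicitly below.

The corollaries of DTAW print the noise term as $2L\sigma^2/\sqrt{JN}$. Substituting their learning rate into Eq. 1 gives $\sigma^2/\sqrt{JN}$, as in Yu et al. (2019, Corollary 1). We state this corrected form.

## A.2 THEORETICAL JUSTIFICATION

The objective is $f=\frac1J\sum_{j=1}^Jf_j$, where $f_j(w)=\mathbb E\,F_j(w;\zeta_j)$ and $f\ge f^*$. The functions $f_j$ may differ and need not be convex. Samples are independent across workers and iterations, and $\mathbb E\,\nabla F_j(w;\zeta_j)=\nabla f_j(w)$.

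**Assumption 1** (Smoothness). *For all $x,y,j$, we have $|\nabla f_j(x)-\nabla f_j(y)|\le L|x-y|$.*

**Assumption 2** (Second moment and variance). *For all $w,j$,*

$$\mathbb E|\nabla F_j(w;\zeta_j)|^2\le G^2,\qquad \mathbb E|\nabla F_j(w;\zeta_j)-\nabla f_j(w)|^2\le\sigma^2.$$

Assumption 2 gives $|\nabla f|\le G$ and makes all expectations below finite. Assumption 1 makes $\nabla f$ $L$-Lipschitz, which gives the textbook bound (Nesterov, 2004, Lemma 1.2.3)

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2|y-x|^2\qquad\text{for all }x,y. \tag{4}$$

### A.2.1 PROOF OF CONVERGENCE FOR ALL SCHEDULES

---

**Scheduled Update Algorithm**

1. Fix nondecreasing integers $k_n$ with $0\le k_n\le n$. Start all workers at $w_0$.
2. **For** $n=1,2,\dots$, worker $j$ draws $g_{n-1,j}=\nabla F_j(w_{n-1,j};\zeta_{n-1,j})$ and applies Eq. 2.
3. **Output** the mean weights $\bar w_n$.

---

Summing Eq. 2 over the iterations gives

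$$w_n=\underbrace{w_0-\gamma\sum_{i=0}^{n-1}\bar g_i}_{=\ \bar w_n}\;-\;\gamma\underbrace{\sum_{i=k_n}^{n-1}(g_i-\bar g_i)}_{\text{mean zero over workers}}. \tag{5}$$

**Theorem A.1.** *Let Assumptions 1 and 2 hold, and let $c\ge1$ satisfy $n-k_n\le c$ for all $n$. Then for every $\gamma>0$ and $N\ge1$,*

$$\frac1N\sum_{n=0}^{N-1}\mathbb E|\nabla f(\bar w_n)|^2\le \frac{2}{\gamma N}\big(f(w_0)-f^*\big)+\gamma^2c^2G^2L^2+\frac LJ\gamma\sigma^2. \tag{6}$$

*Proof.* If $\gamma L>1$, the claim follows from $|\nabla f|\le G$. So let $\gamma L\le1$. Fix $n$ and put

$$a=\nabla f(\bar w_n),\qquad h=\frac1J\sum_j\nabla f_j(w_{n,j}).$$

Given the samples drawn before $g_n$, the vectors $a$ and $h$ are fixed and the $g_{n,j}$ are independent. Thus $\bar g_n$ has conditional mean $h$ and conditional variance at most $\sigma^2/J$. Applying Eq. 4 to $\bar w_{n+1}=\bar w_n-\gamma\bar g_n$ and using $\gamma L\le1$, we get

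$$\begin{aligned}
\frac2\gamma\,\mathbb E\big[f(\bar w_{n+1})-f(\bar w_n)\big]
&\le-2\,\mathbb E\langle a,h\rangle+\gamma L\Big(\|h\|^2+\frac{\sigma^2}J\Big)\\
&\le\|h-a\|^2-\|a\|^2+\frac LJ\gamma\sigma^2.
\end{aligned} \tag{7}$$

The bias $h-a$ is the mean of the tuple $\big(\nabla f_j(w_{n,j})-\nabla f_j(\bar w_n)\big)_j$. Therefore

$$\|h-a\|\;\le\;L\|w_n-\bar w_n\|\;\le\;\gamma L\sum_{i=k_n}^{n-1}\|g_i-\bar g_i\|\;\le\;\gamma LcG. \tag{8}$$

The first step uses Eq. 3 and Assumption 1. The second is the triangle inequality in Eq. 5. The third uses Eq. 3 and $\|g_i\|\le G$.

Insert Eq. 8 into Eq. 7 and average over $n=0,\dots,N-1$. The left side telescopes, and $f(\bar w_N)\ge f^*$ gives Eq. 6. $\square$

By Tab. 1, the choices $c=t$ and $c=p$ prove Theorems A.2 and A.4 of DTAW, with 1 in place of 4. When $t\ge2$ or $p\ge2$, respectively, we may take $c=t-1$ or $c=p-1$. The choice $c=t+p-1$ covers the combined update.

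**Corollary A.1.1.** *For $\gamma=\frac{\sqrt J}{L\sqrt N}$, Eq. 6 becomes*

$$\frac1N\sum_{n=0}^{N-1}\mathbb E|\nabla f(\bar w_n)|^2\le\frac{2L(f(w_0)-f^*)+\sigma^2}{\sqrt{JN}}+\frac{c^2G^2J}{N}.$$

All three updates therefore keep the synchronous rate $O(1/\sqrt{JN})$ as long as $c=O(N^{1/4}J^{-3/4})$.

### A.2.2 PROOF OF TIGHTNESS FOR THE DELAYED UPDATE

**Proposition A.2.** *Let $L,G,\gamma>0$, $t\ge2$ and $c=t-1$, and suppose $\varepsilon=\gamma Lc\le\frac12$. There is a one-dimensional problem with two workers and exact gradients, bounded below and satisfying Assumptions 1 and 2, on which the delayed update has*

$$|f'(\bar w_n)|=\frac{\gamma cGL}{1+2\varepsilon}\qquad\text{for every }n\ge0.$$

*Proof.* Put $A=G/(1+2\varepsilon)$, $D=\gamma cA$ and $w_0=-D$. Define

$$f_1'(w)=A-L(D-|w|)_+,\qquad f_2'(w)=-A-L\min\{(D-w)_+,\,2D\}.$$

Both derivatives are $L$-Lipschitz. Since $LD=\varepsilon A$, both are at most $G$ in absolute value. Moreover $f'\le0$ everywhere and $f'=0$ on $[D,\infty)$, so $f$ is bounded below. On $[-D,0]$ we have $f'=-LD$, which has the claimed magnitude. It remains to show that $\bar w_n$ stays in this interval.

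We prove by strong induction that

$$w_{n,1}\le-D\qquad\text{and}\qquad w_{n,2}\le D. \tag{9}$$

If Eq. 9 holds at all iterations $i<n$, then $g_{i,1}=A$ and $g_{i,2}\le-A$ for those $i$.

For $n\le c$, no exchange has occurred. Hence $w_{n,1}=-D-\gamma nA\le-D$ and $w_{n,2}\le-D+\gamma cG=2\varepsilon D\le D$.

For $n>c$, the exchange term of worker 2 is $\frac12(g_{n-t,1}-g_{n-t,2})\ge A$. Since $\gamma L\le1$,

$$w_{n,2}\le w_{n-1,2}-\gamma(g_{n-1,2}+A)\le w_{n-1,2}+\gamma L(D-w_{n-1,2})\le D.$$

By Eq. 5,

$$w_{n,2}-w_{n,1}=\gamma\sum_{i=n-c}^{n-1}(g_{i,1}-g_{i,2})\ge2\gamma cA=2D.$$

Thus $w_{n,1}\le-D$, which completes the induction.

Eq. 9 gives $\bar w_n\le0$. It also gives $\bar g_i\le0$ for every $i$, so $\bar w_n\ge w_0=-D$. $\square$

In this example $\sigma$ may be taken arbitrarily small, and the first term of Eq. 6 vanishes as $N\to\infty$. Any universal constant in front of $\gamma^2c^2G^2L^2$ must therefore be at least $(1+2\varepsilon)^{-2}$. Letting $\gamma\to0$ shows that the constant 1 in Theorem A.1 is optimal.
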